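# Reaching the Margin with Mirror Flow in ReLU Networks: Polynomial and Triply Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long mirror flow on a ReLU network can take to reach an approximate KKT point of its max-margin problem. The architecture, the accuracy, the range of the data and the initial margin are fixed, and the number of samples $K$ grows. We prove that: (1) with the hyperbolic entropy, a network with three hidden neurons can need time $\exp\exp\exp(\Omega(K))$, and decreasing the hyperparameter $\lambda$ only increases this lower bound; (2) time $\exp\exp\exp(K^{O(1)})$ suffices on every fixed ReLU architecture, so the height of the tower is exact; and (3) every power potential of degree greater than one needs only time $K^{O(1)}$. The asymptotic $L_1$ max-margin characterization of Jacobs and Montúfar therefore has no efficient finite-time version, and the obstruction is specific to degree one.

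## 1 Introduction

Implicit bias results describe the classifier that training selects in the limit. For homogeneous networks, the limit directions of gradient flow are KKT points of the $L_2$ max-margin problem [12]. Jacobs and Montúfar [9] extend this picture to mirror flow, where the norm becomes the horizon function of the mirror potential. Smoothened homogeneous potentials give $L_p$ with $p\ge2$. The hyperbolic entropy gives $L_1$, and hence sparse features.

They also ask when the limit becomes visible. For the hyperbolic entropy on a depth-$L$ network with $n$ parameters, their Lemma 4.10 shows that the dual potential becomes comparable to the horizon function at a time of order $\exp((\sqrt\lambda n)^L)$. On this basis they propose $\lambda=1/n^2$ for reaching the max-margin solution in sub-exponential time.

We show that no bound in terms of $n$, $L$ and $\lambda$ holds for the direction of the parameters. A second source of delay is present, and small $\lambda$ does not remove it. Under the hyperbolic entropy, a weight comparable to $\|\theta\|$ has a dual coordinate near $\pm\log(\|\theta\|/\sqrt\lambda)$. To change the sign of that weight, the flow must cross the whole interval between these two values, and the norm keeps growing meanwhile. **Each such sign change can raise $\|\theta\|/\sqrt\lambda$ to a power.** We construct $K$ samples that force about $K/2$ sign changes, while the KKT conditions remain violated by a constant throughout.

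**Main contributions.**

- **Lower bound.** On a two-layer network with 27 parameters, reaching accuracy $10^{-4}$ can require a parameter norm doubly exponential in $K$ and a time triply exponential in $K$ (Theorem 4.1). One dataset, with entries of $O(\log K)$ bits, works for all $\lambda$.
- **Matching tower height.** A triply exponential upper bound holds for every fixed ReLU architecture (Theorem 4.2).
- **Threshold at degree one.** Power potentials of any degree $p>1$ take polynomial time (Theorem 4.3). With $p$ close to 1, they solve the same $L_1$ problem to the same accuracy.

**Related work.**

- **Max-margin results.** Asymptotic characterizations are known for gradient flow on homogeneous networks [12, 10], and for mirror flow on linear models [17, 14] and homogeneous networks [9]. Lemma 3.1 restates the soft-margin computation of [12, 9]. Lemma 3.2 adapts the gradient averaging of [14].
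- **Slow margin convergence.** Rates of order $1/\log t$ hold for linear models [16] and for a two-neuron ReLU network [15]. For diagonal linear networks, [13] shows that large initialization delays the $L_1$ regime. These delays come from high accuracy or from the initialization scale. Ours occurs at constant accuracy and initial norm $O(\sqrt{\log K})$.
- **Memory in dual methods.** Bregman methods can stall near the boundary [4], and travel times of dual coordinates explain incremental learning [3]. The closest works are by Anagnostides, Panageas, Patris and Sandholm. In [1] they prove exponential lower bounds for follow-the-regularized-leader (FTRL) in potential games, and doubly exponential ones for fictitious play, with growing dimension and shrinking accuracy. In [2] they design a smooth non-analytic objective on which Euclidean FTRL keeps a constant KKT gap forever. Our decoy coordinates use the principle of [2]: some unused coordinate always has a favorable gradient, but none has a favorable cumulative gradient. Here the model is a fixed ReLU network with all weights trained, and only the data and the initialization are chosen. The delay is then finite, and we bound it from both sides.
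- **Length of trajectories.** Our upper bound adapts the comparison with curves of minimal slope due to Kurdyka [11] and D'Acunto and Kurdyka [5].

## 2 Preliminaries

**Neural network and loss.** Let $f(\theta,x)=W_1\sigma(W_2\cdots\sigma(W_Lx))$, where $\sigma$ is the ReLU and $\theta\in\mathbb R^n$. For samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[K]$, set
$$q_i(\theta)=y_if(\theta,x_i),\qquad q_{\min}=\min_iq_i,\qquad \mathcal L=\sum_ie^{-q_i}.$$
We write $\partial^\circ$ for the Clarke subdifferential. Each $q_i$ is locally Lipschitz and semialgebraic. Hence, along any absolutely continuous curve and for almost every $t$, we have $\frac{d}{dt}q_i=\langle h,\dot\theta\rangle$ for all $h\in\partial^\circ q_i$ [6]. Euler's identity $\langle h,\theta\rangle=Lq_i(\theta)$ also holds [12].

**Mirror flow.** A mirror flow for a potential $R$ is a curve $(\theta_t)_{t\ge0}$ such that $z=\nabla R(\theta)$ is locally absolutely continuous and, almost everywhere,
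$$\dot z=\sum_ie^{-q_i(\theta)}h_i,\qquad h_i\in\partial^\circ q_i(\theta).\tag{1}$$
All our results hold for every solution of (1).

**Mirror potentials.** We use the two families in the table, where $Q=R^*(\nabla R(\theta))$ and $\alpha$ is the degree. For power potentials we take either $p\ge2$ and $\lambda\in(0,1]$, or $1<p<2$ and $\lambda=0$.

| Potential | $R(\theta)$ | $Q$ | $\alpha$ |
|---|---|---|---|
| Hyperbolic entropy | $\sum_k\theta_k\operatorname{arcsinh}(\theta_k/\sqrt\lambda)-\sqrt{\theta_k^2+\lambda}$ | $\sum_k\sqrt{\theta_k^2+\lambda}$ | $1$ |
| Power | $\frac1p\lVert\theta\rVert_p^p+\frac\lambda2\lVert\theta\rVert_2^2$ | $\frac{p-1}p\lVert\theta\rVert_p^p+\frac\lambda2\lVert\theta\rVert_2^2$ | $p$ |

Put $N=(\alpha Q)^{1/\alpha}$. The $Q$-soft margin of [9] is $\tilde\gamma=N^{-L}\log(1/\mathcal L)$. The horizon function $\phi$ is $\|\cdot\|_1$ for the hyperbolic entropy, $(p-1)^{1/p}\|\cdot\|_p$ for $p\ne2$, and $\sqrt{1+\lambda}\,\|\cdot\|_2$ for $p=2$. We have $N\ge\phi$, and $N/\phi\to1$ as $N\to\infty$, uniformly in $\lambda\le1$. The dual norm of $\phi$ is denoted $\phi_*$.

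**Definition 2.1** ($\varepsilon$-KKT direction). Let $\bar\theta=\theta/\phi(\theta)$ and suppose $\gamma:=q_{\min}(\bar\theta)>0$. Define the compact convex set
$$H_\varepsilon(\theta)=\operatorname{conv}\bigcup\big\{\partial^\circ q_i(\theta'):\ \phi(\theta'-\bar\theta)\le\varepsilon,\ \ q_i(\bar\theta)\le\gamma+\varepsilon\big\}.$$
We call $\theta$ *$\varepsilon$-KKT* if some $g\in H_\varepsilon(\theta)$ satisfies $\phi_*(g)\le L\gamma+\varepsilon$.

For $\varepsilon=0$, Euler's identity turns this into $g\in L\gamma\,\partial\phi(\bar\theta)$. Up to scaling, that is the KKT condition for minimizing $\frac12\phi^2$ subject to $q_i\ge1$. For $\varepsilon>0$ we allow nearly active samples and, as in [8], subgradients at nearby points. In particular, every direction within a small multiple of $\varepsilon$ of an exact KKT direction is $\varepsilon$-KKT.

**Assumption 2.2** (for the upper bounds). The inputs lie in $[-B,B]^d$. Moreover $\lambda\le1$, $N_0:=N(\theta_0)\ge1$, and $\tilde\gamma(\theta_0)\ge\gamma_0>0$.

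Under this assumption, constants may depend on the architecture and on $B,\gamma_0,\varepsilon,\alpha$. They do not depend on $K$, $\lambda$, $N_0$ or the dataset.

## 3 Memory of mirror flow

We measure progress by $s=\log N$ and write a prime for $d/ds$. Define
$$\vartheta=\frac\theta N,\qquad \pi_i=\frac{e^{-q_i(\theta)}}{\mathcal L},\qquad g=N^{1-L}\sum_i\pi_ih_i,\qquad \kappa=\langle g,\vartheta\rangle,\qquad \omega_k=\frac{N^{\alpha-2}}{\partial_k^2R(\theta)}.$$
By homogeneity, $g\in\sum_i\pi_i\,\partial^\circ q_i(\vartheta)$. The speed of the direction is $\nu=(\sum_k\vartheta_k'^2/\omega_k)^{1/2}$, with $0/0=0$.

**Lemma 3.1.** *Under Assumption 2.2, $s$ increases to infinity, and each value $N\ge N_0$ is reached by time $\exp(CN^L)$. Almost everywhere,*
$$z'=e^{(\alpha-1)s}\,\frac g\kappa,\qquad L\tilde\gamma\le\kappa\le L\tilde\gamma+\frac{L\log K}{N^L},\qquad \tilde\gamma'\ge\kappa\nu^2\ge L\gamma_0\nu^2.$$

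The dual variable thus accumulates past gradients with weight $F'(s)=e^{(\alpha-1)s}$, where
$$F(s)=\frac{e^{(\alpha-1)s}}{\alpha-1}\quad(\alpha>1),\qquad\qquad F(s)=s+\log\frac2{\sqrt\lambda}\quad(\alpha=1).$$
If the direction stays still until recent gradients outweigh the old ones, it is approximately KKT.

**Lemma 3.2.** *Under Assumption 2.2, for each $\varepsilon>0$ there are constants $A>1$ and $\varepsilon'>0$ with the following property. Suppose that $\log N_0\le S<S'$ and*
$$e^{LS}\ge A\log(2K),\qquad F(S')\ge AF(S),\qquad \sup_{s\in[S,S']}\phi\big(\vartheta(s)-\vartheta(S')\big)\le\varepsilon'.$$
*Then $\theta(S')$ is $\varepsilon$-KKT.*

*Proof sketch.* Both lemmas follow from (1) and Euler's identity. For the second, the certificate comes from normalizing $z(S')-z(S)$. See Appendix A. ∎

For $\alpha>1$, the condition $F(S')\ge AF(S)$ multiplies $N$ by a constant. For $\alpha=1$, it raises $2N/\sqrt\lambda$ to the power $A$.

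## 4 Time to reach the margin

**Lower bound.** Consider $f(\theta,x)=\sum_{j=0}^2a_j\sigma(\langle w_j,x\rangle)$ with $x\in\mathbb R^8$, so that $n=27$ and $L=2$.

**Theorem 4.1** (Hyperbolic entropy, lower bound). *There are an absolute constant $C_0$ and a vector $\theta^*$ such that, for every $K\ge5$, some dataset of $K$ points in $[-100,100]^8$, with rational entries of $O(\log K)$ bits, has the following property. Let*
$$\lambda>0,\qquad \rho\ge C_0\max\{\sqrt\lambda,\sqrt{\log K}\},\qquad \|\theta_0-\rho\theta^*\|_\infty\le\sqrt\lambda,$$
*and put*
$$\bar\rho=\sqrt\lambda\,\big(\rho/\sqrt\lambda\big)^{E},\qquad E=1.4^{\lfloor(K-3)/2\rfloor}.$$

1. *The data are separated at initialization: $\rho^2/2\le\log(1/\mathcal L(\theta_0))\le2\rho^2$ and $N_0\le3\rho$.*
2. *The flow from $\theta_0$ is not $10^{-4}$-KKT at any time before $\|\theta_t\|_1$ reaches $\bar\rho$.*
3. *Reaching this norm takes time at least $\exp(\bar\rho^{\,2}/30)$.*

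*Proof sketch.* Neuron 2 acts as a clock that activates the samples one at a time. Every second sample stops the clock until one weight of neuron 0, the timer, has changed sign. Each change multiplies $\log(\|\theta\|/\sqrt\lambda)$ by a constant.

Neuron 1 acts as a switch. It ensures that one of two decoy weights of neuron 0 always has a gradient 20% larger than the main weight of that neuron. However, the timer forces the two signs to share the accumulated gradient, so each decoy is favored for only about two thirds of it at most. Since $\frac65\cdot\frac23<1$, neither decoy catches up. See Appendix B. ∎

Part 2 concerns only the curve traced by the flow. It is unaffected by time rescaling, including division of the learning rate by the loss as in the experiments of [9].

**Upper bound.** The next bound has the same form, including its dependence on $\lambda$.

**Theorem 4.2** (Hyperbolic entropy, upper bound). *Under Assumption 2.2, for every $\varepsilon>0$ the flow is $\varepsilon$-KKT at some time $t$ with*
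$$N(\theta_t)\le\big(2N_0/\sqrt\lambda\big)^{\exp(CK^{n+1})},\qquad t\le\exp\big(CN(\theta_t)^L\big).$$

*Proof sketch.* Over a very long range of $s$, the curve $\vartheta$ has length $O(K^{n+1})$. Among $O(K^{n+1})$ consecutive windows, one therefore satisfies Lemma 3.2. See Appendix C. ∎

**Degrees above one.** For comparison, we record the corresponding bound for power potentials. For $p\ge2$ it is a quantitative form of the arguments in [12, 9].

**Theorem 4.3** (Power potentials). *Under Assumption 2.2 with $\alpha=p>1$, for every $\varepsilon>0$ the flow is $\varepsilon$-KKT at some time $t\le(2K/\mathcal L(\theta_0))^C$.*

*Proof.* Since $\tilde\gamma$ is bounded, Lemma 3.1 gives $\int\nu^2ds\le C$. Starting where $N^L=\max\{N_0^L,A\log 2K\}$, take $J$ consecutive windows of length $(\log A)/(p-1)$. On one of them $\int\nu\,ds\le C/\sqrt J$.

From $\omega_k\le|\vartheta_k|^{2-p}/(p-1)$ we get $|(\vartheta_k|\vartheta_k|^p)'|\le C\nu$. So for a large constant $J$, that window satisfies Lemma 3.2. At its end, $N^L\le C(N_0^L+\log2K)$. Conclude with $\gamma_0N_0^L\le\log(1/\mathcal L(\theta_0))$ and the time bound of Lemma 3.1. ∎

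**Corollary 4.4.** *Fix the network of Theorem 4.1, $B=100$, $\gamma_0=1/18$, $\varepsilon=10^{-4}$ and any $\lambda\in(0,1]$, for example $\lambda=1/n^2$. Let $T(K)$ be the worst-case time at which hyperbolic entropy mirror flow first becomes $\varepsilon$-KKT, over instances satisfying Assumption 2.2 with $N_0\le3C_0\sqrt{\log K}$. Then, for large $K$,*
$$cK\le\log\log\log T(K)\le CK^{28}.$$
*On the instances giving the lower bound, each power potential needs time $K^{O(1)}$.*

*Proof.* Take $\rho=C_0\sqrt{\log K}$ and combine the three theorems. ∎

The $L_1$ problem itself is not the cause of the delay. We have $n^{1/p-1}\|\theta\|_1\le\|\theta\|_p\le\|\theta\|_1$. For a fixed $p$ close to 1, a sufficiently accurate $L_p$-KKT direction is therefore $10^{-4}$-KKT for $L_1$, and Theorem 4.3 reaches one in polynomial time.

## 5 Conclusion and future work

At fixed architecture and accuracy, the worst-case time to reach the margin is polynomial in the sample size for power potentials and triply exponential for the hyperbolic entropy. A small $\lambda$ brings the dual potential close to its horizon function, but it also lengthens each sign change.

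The lower bound is a worst-case statement in continuous time. It uses a designed dataset and an open set of initializations, and its constants are large. We leave open the behavior under random data, the exact power of $K$ in Corollary 4.4, and whether a growing architecture can force a fourth exponential.

## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By the chain rule the loss is nonincreasing, so $\tilde\gamma>0$. Euler's identity gives $\kappa=L\sum_i\pi_iq_i(\vartheta)$. Also
$$q_i(\vartheta)=\tilde\gamma+N^{-L}\log(1/\pi_i).\tag{2}$$
The entropy of $\pi$ lies in $[0,\log K]$, which proves the bounds on $\kappa$.

Next, $\dot Q=\langle\theta,\dot z\rangle=\mathcal LN^L\kappa$, so $\dot s=\mathcal LN^{L-\alpha}\kappa>0$. Dividing (1) by $\dot s$ gives the formula for $z'$, and hence
$$\vartheta_k'=\frac{\omega_kg_k}\kappa-\vartheta_k,\qquad \tilde\gamma'=\frac1\kappa\sum_k\omega_kg_k^2-L\tilde\gamma.\tag{3}$$
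Both families of potentials satisfy $\sum_k\theta_k^2\,\partial_k^2R\le\alpha Q$, that is, $\sum_k\vartheta_k^2/\omega_k\le1$. Expanding the square gives $\nu^2\le\kappa^{-2}\sum_k\omega_kg_k^2-1$. Thus $\tilde\gamma'\ge\kappa\nu^2$, and in particular $\tilde\gamma\ge\gamma_0$.

Finally, $\mathcal L\ge\exp(-CN^L)$ and $N\ge1$ give $\dot s\ge\exp(-CN^L)$, after enlarging $C$. The time bound follows. ∎

*Proof of Lemma 3.2.* Below, $o(1)$ refers to $A\to\infty$ and is uniform in $K$ and $\lambda$. We first note that
$$\phi_*(z(s))\le(1+o(1))F(s)\qquad(s\ge S).$$
For the hyperbolic entropy this follows from $|z_k|\le\log(2N/\sqrt\lambda)$. For power potentials it follows from $\phi_*(z)=(1+o(1))\phi(\theta)^{p-1}/(p-1)$.

Let $\bar\theta$ and $\gamma$ be as in Definition 2.1 for $\theta(S')$. On the window, $\tilde\gamma\le\gamma$ and $\kappa\le L\gamma+L/A$. By Lemma 3.1, the vector
$$\bar g=\frac{z(S')-z(S)}{\int_S^{S'}F'(s)/\kappa\,ds}$$
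is a weighted average of the $g(s)$. It satisfies
$$\phi_*(\bar g)\le(1+o(1))\Big(L\gamma+\frac LA\Big)\frac{A+1}{A-1}=L\gamma+o(1).$$

For small $\varepsilon'$ and large $A$, every $\vartheta(s)$ in the window is within $\varepsilon$ of $\bar\theta$. Moreover, every sample with $q_i(\bar\theta)>\gamma+\varepsilon$ has $q_i(\vartheta(s))\ge\tilde\gamma(s)+\varepsilon/2$. By (2), such samples have total weight at most $K(2K)^{-\varepsilon A/2}=o(1)$. So each $g(s)$ lies within $o(1)$ of the convex set $H_\varepsilon(\theta(S'))$, and the same holds for $\bar g$. ∎

## B Proof of Theorem 4.1

We first fix a large absolute even integer $M$, and then choose $C_0$ large in terms of $M$. In B.2–B.4, constants hidden in $O(\cdot)$ do not depend on $M$.

### B.1 Construction

Name the input coordinates $o,r,d_+,d_-,u_+,u_-,v_+,v_-$. Put $B_0=\{o\}$, $B_1=\{u_+,u_-\}$ and $B_2=\{v_+,v_-\}$. The *main* weights are $w_{j,k}$ with $k\in B_j$, and the *timer* is $w_{0,r}$. All other input weights are *idle*. They include the *decoys* $w_{0,d_\pm}$.

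For an affine function $A$ of one variable, write
$$[A]_1=A(1)e_{u_+}+A(-1)e_{u_-},\qquad [A]_2=A(1)e_{v_+}+A(-1)e_{v_-}.$$
Let $\psi(v)=100v/(400-v)$, which satisfies $\psi(v)=(1+\psi(v)/100)\,v/4$. Define
$$b_i=\frac2M-\frac1i,\quad c_i=\frac{b_i+b_{i+1}}2,\quad \Delta_i=\frac{b_{i+1}-b_i}{20}=\frac1{20i(i+1)},\quad \hat v_i=\psi^{-1}(c_i),\quad \chi_i=(-1)^{\lfloor i/2\rfloor}.$$

All labels are $+1$. The inputs are as follows.

- Two *anchors*: $100\cdot\mathbf 1_{B_j}-e_o-\mathbf 1_{B_{3-j}}$ for $j=1,2$.
- The *clock*: $e_o+\frac65(e_{d_+}+e_{d_-})+[v/4]_2$.
- The *events* $x_i$ for $i=M,\dots,M+K-4$. For even $i$ the event is a *mover*,
$$x_i=\Big(1+\frac{c_i-3\Delta_i}{100}\Big)e_o+\tfrac65(e_{d_+}+e_{d_-})+\big[2\Delta_i(1+\chi_iu)\big]_1+\big[\tfrac12(v-\hat v_i)\big]_2 .$$
For odd $i$ it is a *gate*,
$$x_i=\Big(1+\frac{c_i-\Delta_i}{100}\Big)e_o+3\chi_ie_r+\tfrac65e_{d_{-\chi_i}}+\big[\tfrac12(\tfrac14-\chi_iu)\big]_1+\big[\tfrac12(v-\hat v_i)\big]_2 .$$

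Each gate has the sign $\chi_i$ of the preceding mover, and consecutive gates have opposite signs. We call the clock and the events *track samples*. Their entries on $B_1\cup B_2$ have absolute value at most $5/8$.

Let $\ell^*=b_M+\Delta_M$ and $v^*=\psi^{-1}(\ell^*)$. The nonzero entries of $\theta^*$ are
$$a_0=w_{0,o}=1,\qquad a_1=a_2=\tfrac1{10}\sqrt{1+\ell^*/100},\qquad w_{1,u_\pm}=\tfrac12a_1,\qquad w_{2,v_\pm}=\tfrac12a_2(1\pm v^*).$$

### B.2 Invariants

Write $z_{j,k}=\operatorname{arcsinh}(w_{j,k}/\sqrt\lambda)$, and define
$$\tau=z_{0,o},\qquad \xi=\tfrac12(z_{1,u_+}-z_{1,u_-}),\qquad \zeta=\tfrac12(z_{2,v_+}-z_{2,v_-}),\qquad u=\tanh\xi,\qquad v=\tanh\zeta,$$
$$\ell=\psi(v),\qquad \beta=\frac{300\,w_{0,r}}{a_0},\qquad m_j=\frac{100a_j^2}{a_0^2},\qquad D_j=100(m_j-1)-\ell\quad(j=1,2).$$
Initially $u$, $\beta$, $D_j$ and $\ell-\ell^*$ are $O(1/C_0)$. The timer and the idle weights start with $|z|\le1$. Also $\tau_0:=\tau(0)\ge\log(1.9\rho/\sqrt\lambda)$.

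All labels are positive, so each $a_j$ is nondecreasing. Every input has $x_{v_+}\ge x_{v_-}$, so $\ell$ is nondecreasing too. *Stage $i$* runs from the first time $\ell\ge b_i$ to the first time $\ell\ge b_{i+1}$, which may be infinite. During stage $i$ we write $\Delta=\Delta_i$.

**Lemma B.1.** *Throughout each stage $i\in\{M,\dots,M+K-4\}$:*

- **(I1)** *the main weights are positive, $|u|\le3/4$, and every idle weight has $|z|\le0.9\tau$;*
- **(I2)** $|D_1|,|D_2|\le30\Delta$;
- **(I3)** $|\beta|\le2\Delta$;
- **(I4)** $\tau\ge1.4^{\lfloor(i-M)/2\rfloor}\tau_0$.

*If the last stage is completed, then $\tau\ge E\tau_0$ at its end.*

### B.3 Proof of Lemma B.1

The invariants hold initially. Assume that they hold up to a given time. We show that (I1)–(I3) then hold with room to spare, that $\tau$ is increasing, and that completing a stage yields (I4) for the next index. The lemma follows by continuity and induction on the stages.

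**Step 1: outputs.** For large $C_0$, (I4) implies
$$\tau\ge Mi^3,\qquad e^{-\tau/10}\le\Delta/M,\qquad e^{\tau-\tau_0}\Delta\ge\Delta_M/2.\tag{4}$$
For the last inequality, use $\Delta_{M+1}\ge\Delta_M/2$ in the first two stages, and $\tau-\tau_0\ge2\tau/7$ afterwards.

Since $w_{0,o}=\sqrt\lambda\sinh\tau$, the idle weights and $\sqrt\lambda$ are all $O(w_{0,o}\Delta/M)$. The neuron-wise balance equation of [9] says that
$$\sqrt{a_j^2+\lambda}-\sum_k\sqrt{w_{j,k}^2+\lambda}$$
is constant. Indeed, both terms have derivative $a_j\sum_xe^{-f(\theta,x)}\sigma(\langle w_j,x\rangle)$. Hence $a_j=\|w_j\|_1+O(\sqrt\lambda)$.

By (I2), $m_j=1+O(1/M)$. A positive weight equals $\frac12\sqrt\lambda e^z+O(\sqrt\lambda)$. It follows that, up to errors $O(\Delta/M)$,
$$\frac{w_{0,o}}{a_0}=1-\frac{|\beta|}{300},\qquad \frac{w_{1,u_\pm}}{a_1}=\frac{1\pm u}2,\qquad \frac{w_{2,v_\pm}}{a_2}=\frac{1\pm v}2.$$
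In particular, the main weights stay bounded away from zero. On an input with block $[A]_1$, neuron 1 has preactivation $a_1(A(u)+O(\Delta/M))$, and likewise for neuron 2. Neuron 0 is active on all track samples. On anchor $j$, only neuron $j$ is active.

Normalize the outputs by
$$G(x)=\frac{100\,(f(\theta,x)-a_0w_{0,o})}{a_0^2}-\ell .$$
Using $\ell,v,c_k=O(1/M)$, the identity for $\psi$, and $\psi'=\frac14+O(1/M)$, we obtain
$$\begin{aligned}
G(\text{clock})&=O(\Delta/M),\\
G(\text{anchor }j)&=D_j+|\beta|/3+O(\Delta/M),\\
G(\text{mover }k)&=|\ell-c_k|+\Delta_k(2\chi_ku-1)+\mathrm{err}_k,\\
G(\text{gate }k)&=|\ell-c_k|+\chi_k\beta-\Delta_k+\tfrac{m_1}2\,\sigma(\tfrac14-\chi_ku)+\mathrm{err}_k,
\end{aligned}\tag{5}$$
where $\mathrm{err}_k=O((|\ell-c_k|+\Delta_k+\Delta)/M)$. The absolute value arises as $2\sigma(\ell-c_k)-(\ell-c_k)$.

For $k\ne i$ we have $|\ell-c_k|\ge\max\{10\Delta_k,9\Delta\}$, and hence $G(x_k)\ge4\Delta$. For the current event, $\mathrm{err}_i=O(\Delta/M)$ and $G(x_i)\ge-4\Delta$.

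**Step 2: slack samples are negligible.** Let $W$ be the total loss of the track samples and $P_j$ the loss of anchor $j$. The *mass* collected by a track sample $x$ is $\int a_0e^{-f(\theta,x)}dt$. Since $x_o\ge1$ on track samples, $\dot\tau\ge a_0W>0$. The total mass is therefore at most $\tau$.

Put $\eta=\Delta_{M+K}/M$. A gap of $\Delta/100$ in $G$ is a gap of $a_0^2\Delta/10^4$ in $f$. By (4) and $a_0\ge\frac\rho2e^{\tau-\tau_0}$, we have $a_0^2\Delta\ge\rho^2\Delta_Me^{\tau-\tau_0}/8$. As $\rho^2\ge C_0^2\log K$, this gives
$$K\exp(-a_0^2\Delta/10^4)\le\eta\,e^{\tau_0-\tau}.\tag{6}$$

Call a track sample *slack* when its $G$ exceeds that of another track sample by at least $\Delta/100$. All events other than the current one are slack. By (6), the slack samples have total loss at most $\eta e^{\tau_0-\tau}W$. Over the whole trajectory so far, the mass collected by samples while slack is therefore at most $\eta$. Their total effect on each of $\xi$, $u$ and $\ell$ is also at most $\eta$.

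**Step 3: each event must be satisfied.** We claim that each completed stage $i$ contains a *crossing time*, at which
$$|\ell-c_i|\le\Delta/10\qquad\text{and}\qquad G(x_i)\ge-\Delta/50.\tag{7}$$
While $\ell\in[c_i-\Delta/10,\,c_i-\Delta/20]$, neuron 2 is inactive on $x_i$. The anchors do not move $\zeta$, because their two entries on $B_2$ are equal. If the clock were slack throughout this range, $\ell$ could advance by at most $\eta<\Delta/20$. So the clock is not slack at some time in this range, and (5) gives (7).

**Step 4: the switch.** The anchors and the clock do not move $\xi$. Apart from a total drift of $\eta$, only the current event moves $u$, and only while it is not slack. By (5):

- a mover can only increase $\chi_iu$, and it is slack when $\chi_iu\ge0.6$;
- a gate does not move $u$ when $\chi_iu>0.26$, and it is slack when $\chi_iu\le0.2$.

Hence $|u|\le0.6+\eta$, which improves the bound in (I1).

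At the crossing time of a mover $i$, (5) and (7) give $\chi_iu\ge0.43$. Since $\chi_{i+1}=\chi_i$, the two observations above keep $\chi_iu\ge0.43-\eta$ until the end of stage $i+1$. Thus the $\sigma$ term in (5) vanishes for each gate during its own stage.

**Step 5: the timer.** At the crossing time of a gate $i$, (5), (7) and Step 4 give $\chi_i\beta\ge\Delta/2$. By (4),
$$\chi_iz_{0,r}\ge\tau-\log(1/\Delta)-O(1)\ge0.9\tau.$$
Let $\tau_-$ be the value of $\tau$ at the previous gate's crossing time, or at time 0 if $i$ is the first gate. At that time $\chi_iz_{0,r}\le1$. Since $|\dot z_{0,r}|\le3\dot\tau$, we get $0.9\tau-1\le3(\tau-\tau_-)$, and so
$$\tau\ge1.4\,\tau_-.$$
Exactly $\lfloor(i-M)/2\rfloor$ gates precede stage $i$. This propagates (I4) and proves the last assertion of the lemma.

We now improve (I3). From $\dot a_j=\sqrt{a_j^2+\lambda}\,\sum_xe^{-f(\theta,x)}\sigma(\langle w_j,x\rangle)$ we obtain
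$$\tfrac d{dt}\log a_0=(1+O(1/M))\,a_0W.\tag{8}$$
Suppose that $\chi\beta\ge1.2\Delta$ for a sign $\chi$. By (5), all gates of sign $\chi$ are slack, so $\chi\dot z_{0,r}\le3\eta a_0W$. Also $|z_{0,r}|\ge1$ by (4). Therefore
$$\tfrac d{dt}\log|w_{0,r}|=\coth|z_{0,r}|\cdot\chi\dot z_{0,r}\le6\eta a_0W,$$
and $|\beta|$ is decreasing by (8).

The variable $\beta$ starts at $O(1/C_0)$ and vanishes between any two consecutive gate crossings. So any time in stage $i$ is preceded by a time, in stage $i-4$ or later, at which $|\beta|\le\Delta_i$. It follows that $|\beta|\le1.2\Delta_{i-4}\le1.5\Delta$.

**Step 6: sizes of the neurons.** The formula for $\dot a_j$, together with (8) and $a_j/a_0=\frac1{10}+O(1/M)$, gives
$$a_0(9P_j-2W)\le\tfrac d{dt}\log(a_j/a_0)\le a_0(11P_j-W/2).$$
Moreover $\dot D_j=200m_j\frac d{dt}\log(a_j/a_0)-\dot\ell$ and $0\le\dot\ell\le a_0W$. Now apply (5) and (6).

- If $D_j\ge19\Delta$, anchor $j$ lies above the clock. Then $P_j\le\eta W$, so $\dot D_j\le-50a_0W$.
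- If $D_j\le-19\Delta$, anchor $j$ lies below every track sample. Then $W\le\eta P_j$, so $\dot D_j\ge50a_0W$.

The function $(2/M-\ell)^2$ lies in $[19\Delta,21\Delta]$, and its derivative has absolute value at most $a_0W$. It is therefore a barrier for $|D_j|$. Hence $|D_j|\le21\Delta$, which improves (I2).

**Step 7: idle weights.** Let $j\in\{1,2\}$. We have $\int a_jW\,dt\le\tau/9$. For $k\in B_j$, we have $0\le z_{j,k}\le\tau$ and $\dot z_{j,k}\ge a_j(100P_j-W)$, so $\int a_jP_j\,dt\le\tau/90$. An idle weight of neuron $j$ has $|\dot z|\le a_j(3W+P_j)$, and hence $|z|\le1+\tau/3+\tau/90$. The idle weights of neuron 0 on $B_1\cup B_2$ satisfy $|z|\le1+5\tau/8$.

It remains to treat the decoys. Let $\Lambda^\pm$ be the mass collected by gates of sign $\pm$, and $\Lambda^0$ the mass collected by the clock and the movers.

Neuron 2 is active on the clock, so $\dot\zeta\ge\frac14a_2e^{-f(\theta,\text{clock})}$. As $\zeta$ is bounded, the clock has mass $O(1)$. During the stage of a mover $k$, neuron 1 is active on $x_k$, and this sample contributes $2\Delta_ka_1e^{-f(\theta,x_k)}$ to $\chi_k\dot\xi$. All other contributions come from slack samples. Since $|\xi|\le1$, this mover has mass $O(1/\Delta_k)=O(k^2)$. By (4),
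$$\Lambda^0=O(i^3)=O(\tau/M).$$

The timer satisfies $z_{0,r}=z_{0,r}(0)+3(\Lambda^+-\Lambda^-)$, and $|z_{0,r}|\le\tau$ by (I3). Together with $\Lambda^++\Lambda^-\le\tau$, this gives $\Lambda^\pm\le\frac23\tau+1$. Consequently
$$|z_{0,d_\chi}|\le1+\tfrac65(\Lambda^0+\Lambda^{-\chi})\le\big(0.8+O(1/M)\big)\tau.$$
Every idle weight thus has $|z|\le0.85\tau$. This completes the improvement of (I1) and the proof of the lemma. ∎

### B.4 Completing the proof

During every stage, Step 1 shows that $\bar\theta=\theta/\|\theta\|_1$ satisfies, up to errors $O(1/M)$,
$$\bar a_0=\bar w_{0,o}=\tfrac5{12},\qquad \bar a_1=\bar a_2=\tfrac1{24},\qquad \gamma=\tfrac{25}{144}.\tag{9}$$
At time 0 we have $a_0=\rho(1+O(1/C_0))$ and $\log K\le\rho^2/C_0^2$. This gives Part 1.

For Part 2, let $\varepsilon=10^{-4}$, so that $2\gamma+\varepsilon<0.35$. Choose a sign $\chi$ with $\chi u\le0$. By (5), gates of sign $\chi$ have $G\ge\frac18-O(1/M)$. Their outputs at $\bar\theta$ exceed $\gamma$ by at least
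$$\frac{25}{144\cdot800}-O(1/M)>\varepsilon,$$
so they do not contribute to $H_\varepsilon(\theta)$. Every other track sample has $x_{d_\chi}=\frac65$.

Suppose that $g\in H_\varepsilon(\theta)$ has $\|g\|_\infty\le0.35$. In a convex combination representing $g$, let $\mu_0$ be the total coefficient of the track samples and $\mu_j$ that of anchor $j$. Throughout the $\varepsilon$-ball around $\bar\theta$, neuron 0 is active on track samples and neuron $j$ is active on anchor $j$. Also $a_0\ge0.41$ and $a_1,a_2\in[0.041,0.042]$ there. The decoy $w_{0,d_\chi}$ and a main weight of neuron $j$ give, respectively,
$$\tfrac65\cdot0.41\,\mu_0\le0.35,\qquad\qquad 4.1\,\mu_j-0.042\le0.35 .$$
Thus $\mu_0+\mu_1+\mu_2\le0.72+0.1+0.1<1$, a contradiction. The flow is therefore not $\varepsilon$-KKT during any stage.

If some stage never ends, Part 2 follows. Otherwise, at the end of the last stage,
$$\|\theta\|_1\ge\sqrt\lambda\sinh(E\tau_0)\ge\bar\rho,$$
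because $e^{\tau_0}\ge1.9\rho/\sqrt\lambda$ and $1.9^E>2.1$. This proves Part 2.

For Part 3, note that $\|\theta_0\|_1\le3\rho<\bar\rho/2$. While $\|\theta\|_1$ passes from $\bar\rho/2$ to $\bar\rho$, (9) gives $q_{\min}\ge\bar\rho^{\,2}/24$. By (1),
$$\|\dot\theta\|_1=O\big(K\bar\rho^{\,2}e^{-\bar\rho^2/24}\big).$$
Since $\bar\rho^{\,2}\ge C_0^2\log K$, the passage takes time at least $\exp(\bar\rho^{\,2}/30)$. ∎

## C Proof of Theorem 4.2

For the hyperbolic entropy, $\omega_k=\sqrt{\theta_k^2+\lambda}/N$. Thus
$$\sum_k\omega_k=1,\qquad 0\le\omega_k-|\vartheta_k|\le\frac1N,\qquad \|\vartheta'\|_1\le\nu.$$
Let $\gamma_1$ be a constant upper bound on $\tilde\gamma$.

We use two standard facts about semialgebraic families [7, Chapters 3, 6 and 7]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, in a semialgebraic family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and open intervals, on each of which the function is $C^1$, monotone and of constant sign.

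**Minimal slopes.** Fix $\delta\in(0,\frac12]$. For a tuple $I\in[K]^{n+1}$ and a level $c\in[\gamma_0,\gamma_1]$, let $m_I(c)$ be the minimum of
$$\operatorname{Res}(c,\vartheta,g)=\Big(\sum_k|\vartheta_k|\,(g_k-Lc\operatorname{sgn}\vartheta_k)^2\Big)^{1/2}$$
subject to
$$1-n\delta\le\|\vartheta\|_1\le1,\qquad |q_i(\vartheta)-c|\le\delta\ \ (i\in I),\qquad g\in\operatorname{conv}\bigcup_{i\in I}\partial^\circ q_i(\vartheta).\tag{10}$$
The objective is continuous and the feasible set is compact. If that set is empty, put $m_I(c)=\infty$.

**Lemma C.1.** $\displaystyle\int_{\gamma_0}^{\gamma_1}\frac{dc}{m_I(c)+\delta}\le C$, *uniformly in $\delta$, $I$ and the dataset.*

*Proof.* These minimization problems form a single semialgebraic family, parametrized by $c$, $\delta$ and $n+1$ labelled samples. Select a minimizer $(\vartheta(c),g(c))$ semialgebraically. Up to finitely many points, the feasible levels split into at most $C$ intervals on which each of $\vartheta_k$, $\|\vartheta\|_1$ and $q_i(\vartheta)-c$, for $i\in I$, is $C^1$, monotone and of constant sign.

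In this proof a prime denotes $d/dc$. Write $g=\sum_{i\in I}\mu_ih_i$ as a convex combination with $h_i\in\partial^\circ q_i(\vartheta)$. By the chain rule, for almost every feasible $c$,
$$1=\langle g-Lc\operatorname{sgn}\vartheta,\vartheta'\rangle+Lc\,(\|\vartheta\|_1)'-\sum_{i\in I}\mu_i\,(q_i(\vartheta)-c)'.$$
Coordinates that vanish on the interval contribute nothing. Cauchy–Schwarz then gives $1\le m_IU+V$, where
$$U=2\sum_k\Big|\big(\sqrt{|\vartheta_k|}\big)'\Big|,\qquad V=L\gamma_1\big|(\|\vartheta\|_1)'\big|+\sum_{i\in I}\big|(q_i(\vartheta)-c)'\big|.$$
Monotonicity and (10) give $\int U\le C$ and $\int V\le C\delta$. Now integrate $1/(m_I+\delta)\le U+V/\delta$. ∎

**Lemma C.2.** *If $S\ge\max\{\log N_0,\,2\log2K\}$, then $\displaystyle\int_S^{e^{S/2}}\nu\,ds\le CK^{n+1}$.*

*Proof.* Put $\delta=e^{-S/2}$ and take $s\ge S$, so that $N\ge\delta^{-2}$. By (2), every sample has $q_i(\vartheta)\ge\tilde\gamma$. Those with $q_i(\vartheta)>\tilde\gamma+\delta$ have total weight at most $Ke^{-1/\delta}\le\delta$. Removing them and renormalizing changes $g$ into a vector $\hat g$ with $\|\hat g-g\|_\infty\le C\delta$. By Carathéodory's theorem, $(\vartheta,\hat g)$ satisfies (10) at level $c=\tilde\gamma$ for some tuple $I$.

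By (3) and the bounds on $\omega$,
$$\sum_k|\vartheta_k|\Big(g_k-\frac{\kappa\vartheta_k}{\omega_k}\Big)^2\le\kappa^2\nu^2,\qquad \sum_k|\vartheta_k|\Big(\frac{\vartheta_k}{\omega_k}-\operatorname{sgn}\vartheta_k\Big)^2\le\sum_k(\omega_k-|\vartheta_k|)\le n\delta^2.$$
Lemma 3.1 also gives $|\kappa-L\tilde\gamma|\le L\delta$. By the triangle inequality,
$$m_I(\tilde\gamma)\le\operatorname{Res}(\tilde\gamma,\vartheta,\hat g)\le C(\nu+\delta).$$
Wherever $\nu>\delta$, the bound $\tilde\gamma'\ge L\gamma_0\nu^2$ therefore yields
$$\nu\le C\,\tilde\gamma'\sum_{I\in[K]^{n+1}}\frac1{m_I(\tilde\gamma)+\delta}.$$
The function $\tilde\gamma$ is nondecreasing and absolutely continuous. Substituting $c=\tilde\gamma(s)$ and applying Lemma C.1 bounds the integral of the right side by $CK^{n+1}$. The part of $[S,1/\delta]$ on which $\nu\le\delta$ contributes at most 1. ∎

*Proof of Theorem 4.2.* Take $A$ and $\varepsilon'$ from Lemma 3.2. Let $J=\lceil CK^{n+1}/\varepsilon'\rceil$, with $C$ from Lemma C.2, and set
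$$S=\log\big(2N_0/\sqrt\lambda\big)+C'K^{n+1}.$$
For a large constant $C'$, Lemma C.2 applies, $e^{LS}\ge A\log2K$, and $(2A)^JS\le e^{S/2}$. Hence one of the windows $[(2A)^jS,(2A)^{j+1}S]$, $0\le j<J$, has $\int\nu\,ds\le\varepsilon'$.

Since $s\le F(s)\le2s$ for $s\ge S$, that window satisfies Lemma 3.2. The flow is thus $\varepsilon$-KKT at a point with
$$\log N\le(2A)^JS\le\exp(CK^{n+1})\log\big(2N_0/\sqrt\lambda\big).$$
The time bound follows from Lemma 3.1. ∎
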